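# The Price of Securing Decisions against Ignorable Missing Information

Claude

*Autonomous unpublished manuscript*

Let a decision function have level $\alpha$ when objects lose their data items independently of each other and of the data, a whole object being lost with probability $\varepsilon>0$. Let the null hypothesis consist of $m$ product distributions whose non-zero one-object probabilities are bounded below. We show that cancelling some acceptances gives the function level $\alpha$ under *every* ignorable (missing at random) pollution of the data matrix. Under the independent pollution, whatever the true matrix and its size, a cancellation has probability $O(\sqrt\ell\,(\ell+\log u)/u)$, where $\ell=1+\log m$ and $u=\sqrt{\varepsilon\log(1/\alpha)}\ge1$. For $\varepsilon\le1/2$ and large $u$ this order, truncated at 1, is the best possible. We also give an explicit cancelling rule for independent, identically distributed objects, and bound its loss for symmetric decision functions under positivity and sample size conditions.

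---

The GUHA method [5] works with a matrix $M=(M_1,\dots,M_n)$ whose rows $M_i\in V=\{0,1\}^d$ describe $n$ objects. If some items are unknown, we see instead a matrix $N=(c_1,\dots,c_n)$ whose rows are *cards* $c_i\in\{0,\times,1\}^d$. We identify a card with the set of its completions. Thus the blank card $(\times,\dots,\times)$ is $V$ itself, $N$ is a subset of $V^n$, and $Q(N)$ is defined for every measure $Q$ on $V^n$.

A *pollution* replaces $M$ by some $N\ni M$ with probability $g(N\mid M)$. A *decision function* $f$ assigns 0 or 1 to each $N$, where 1 means acceptance of the alternative. It has *level $\alpha$ under $g$* if the probability of $f(N)=1$ is at most $\alpha$ whenever the distribution of $M$ belongs to the null hypothesis.

Havránek [6] compared three extensions of a decision function to incomplete data. Two of them control the level, and each has a drawback:

(i) The *secured* extension [4] accepts only if all completions are accepted. It keeps the level under every pollution, but a small proportion of missing items can destroy its power.

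(ii) The *unbiased* extension deletes incomplete objects. For independent, identically distributed objects it keeps the level if the pollution is independent of the data. It can fail for *ignorable* pollutions, i.e. those for which $g(N\mid M)$ has the same value $g(N)$ for all completions $M$ of $N$. (This is Rubin's condition "missing at random", imposed on the whole matrix and on all its values [17], [18].) For example, keeping the rows up to the first acceptance and erasing the rest is ignorable. By the law of the iterated logarithm, this drives the level of the binomial test to 1 as $n\to\infty$. Cf. also [9].

We ask how much of the power available under an independent pollution must be given up to keep the level under all ignorable ones. Theorems 1.4 and 3.1 determine the order of the worst loss, over all decision functions and data matrices, for $m$ product distributions with non-zero one-object probabilities bounded below. In particular, for fixed $\varepsilon\le1/2$ this loss vanishes as $\alpha\to0$ if and only if $\log m=o((\log(1/\alpha))^{1/3})$. Section 4 treats the infinite hypotheses that belong to GUHA quantifiers.

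Our cancelling rule is a likelihood ratio threshold. Such thresholds are the usual protection against optional stopping [16], [22], [3], and their validity is classical. What is new here is the bound on their cost at an unchanged level. Koning and van Meer [11] show that protection against optional stopping is free if power is measured on the complete sample; we measure it on polluted data. That likelihood ratio tests can lose little power at small levels is known for complete samples from multinomial and exponential families [15], [7].

The main tool, Theorem 1.5, is related to Talagrand's convolution conjecture [21]. The conjecture was proved for Gaussian space in [2], [12], and for the cube by Lu, Guo and Fang [13] after work of Chen [1]; see [14] for finite alphabets. These results concern one reference measure and noise which changes values. We need erasures and a sum of $m$ reference measures. The scheme of our proof, a level-crossing inequality followed by summation by parts under two laws, is that of Shaposhnikov [19]. The main additional step is inequality (5), which handles the sum at the cost of a factor $\sqrt{1+\log m}$. This factor is familiar from the bounds of Nazarov (see [10]) and Kane [8] for intersections of half-spaces, but our sets need not have that form.

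## 1. THE VETO APPROACH

**1.1.** An *independent pollution* $g_0$ draws for each object a pattern of missing columns. The patterns are independent, identically distributed and independent of the data. If $\kappa(c)$ is the probability of the pattern of the card $c$, then $g_0(N)=\prod_i\kappa(c_i)$. The cards with a given pattern form a partition of $V$. We always assume
$$\varepsilon=\kappa(V)>0 .$$

For a measure $Q$ on $V^n$, let $\bar Q$ be the measure on incomplete matrices which gives $N$ the mass $g_0(N)Q(N)$. If $Q$ is the unit mass at $M$, we write $\Pr_M$ for $\bar Q$. The indicator of a statement $S$ is denoted by $[S]$.

**1.2.** In Sections 1 and 2 the null hypothesis consists of product distributions $P_j=p_{j1}\otimes\dots\otimes p_{jn}$, $j=1,\dots,m$. Each number $p_{ji}(v)$, $v\in V$, is assumed to be either 0 or at least $\lambda>0$. Put
$$P=P_1+\dots+P_m,\qquad \ell=1+\log m,\qquad T=\log(1/\alpha),\qquad u=\sqrt{\varepsilon T}.$$

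**1.3. Fact.** Let $P'$ and $R$ be any distributions on $V^n$. If $M$ has distribution $P'$ and the pollution is ignorable, then the event $\alpha R(N)\ge P'(N)$ has probability at most $\alpha$.

*Proof.* The matrix $N$ occurs with probability $g(N)P'(N)$, and $\sum_Ng(N)R(N)=1$. ∎

**1.4. Theorem.** Assume 1.1, 1.2 and $u\ge1$. Let $f$ be any decision function of level $\alpha$ under $g_0$. Then there is a distribution $R$ on $V^n$ such that
$$f^*(N)=f(N)\,[\alpha R(N)\ge P(N)]$$
has level $\alpha$ under every ignorable pollution, and for every $M\in V^n$
$$\Pr\nolimits_M(f^*\ne f)\le\frac{1100}{\lambda}\cdot\frac{\sqrt\ell\,(\ell+\log u)}{u}.$$

We say that an acceptance is *vetoed* if $f^*\neq f$. The bound contains neither $n$ nor $d$. Since it holds for each $M$, the single function $f^*$ loses at most this much power under $g_0$ against every alternative distribution, with arbitrary dependence between objects.

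The proof rests on the following improvement of Markov's inequality, which is proved in Section 2.

**1.5. Theorem.** Assume 1.1 and 1.2. For every distribution $Q$ on $V^n$ and every $t>0$,
$$\bar P\{N:\ Q(N)>e^tP(N)\}\le e^{-t}\,\frac{80}{\lambda}\sqrt{\frac{\ell}{\varepsilon t}} .$$

**1.6. Lemma.** Under the assumptions of 1.4, for every distribution $Q$ and every $\Gamma\ge1$,
$$\bar Q\{f(N)=1,\ \alpha Q(N)<\Gamma P(N)\}\le\frac{310}{\lambda}\cdot\frac{\sqrt\ell\,(\ell+\log(\Gamma u))}{u}.$$

*Proof.* Put $t_0=T-\log(mu)$. If $t_0<T/2$, then $\log(mu)>T/2\ge u/2$ and the bound exceeds 1. So let $t_0\ge T/2$. The level condition gives
$$\bar Q\{f=1,\ Q\le e^{t_0}P\}\le e^{t_0}\bar P\{f=1\}\le e^{t_0}m\alpha=1/u .$$
The rest of the event is covered by at most $1+\log(\Gamma mu)=\ell+\log(\Gamma u)$ sets $\{e^tP<Q\le e^{t+1}P\}$ with $t\ge t_0$. By 1.5, each of them has $\bar Q$-measure at most
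$$e^{t+1}\bar P\{Q>e^tP\}\le\frac{80e\sqrt{2\ell}}{\lambda u}\le\frac{308\sqrt\ell}{\lambda u}.$$
Adding these bounds proves the lemma. ∎

**1.7. Proof of Theorem 1.4.** Since $P\ge P_j$, the level of $f^*$ follows from 1.3 for any $R$. To choose $R$, put
$$\Psi(R,Q)=\sum_{N:\,P(N)>0}g_0(N)\,Q(N)\,f(N)\Big(1-\frac{\alpha R(N)}{2P(N)}\Big)_+ .$$
This function is continuous on a product of two simplices, convex in $R$ and linear in $Q$. By the minimax theorem [20],
$$\min_R\max_Q\Psi=\max_Q\min_R\Psi\le\max_Q\Psi(Q,Q)\le\max_Q\bar Q\{f=1,\ \alpha Q<2P\}.$$
Take a minimizing $R$. If $f^*(N)\ne f(N)$, then $f(N)=1$ and $P(N)>\alpha R(N)$, so the bracket exceeds $1/2$. Taking for $Q$ the unit mass at $M$, we get $\Pr_M(f^*\neq f)\le2\max_Q\Psi(R,Q)$. Now apply 1.6 with $\Gamma=2$ and use $\ell+\log 2\le1.7\,\ell$. ∎

**1.8. Note.** Without 1.5 this argument gives a loss $\delta$ only after the level has been raised to $4m\alpha/\delta$. It gives nothing at the original level.

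## 2. THE BASIC INEQUALITY

**2.1.** Fix $Q$ and $t$, and put $B=\{N:Q(N)>e^tP(N)\}$. Since $\bar P(B)\le e^{-t}$, we may assume in proving 1.5 that
$$\lambda^2\varepsilon t>6400\,\ell. \tag{1}$$
We consider only matrices with $g_0(N)>0$. Let $N^i$ be $N$ with its $i$-th card replaced by the blank card. Denote by $E_j$ expectation under $\bar P_j$. Denote by $E$ expectation for the pair $(M,N)$, where $M$ has distribution $Q$ and is polluted by $g_0$.

Let $q_i$ be the conditional distribution of $M_i$ under $Q$ given $M_1\in c_1,\dots,M_{i-1}\in c_{i-1}$; choose it arbitrarily if the condition has probability 0. Then $Q(N)=\prod_iq_i(c_i)$. Given the preceding cards, the probability of $c_i=c$ is

- $\kappa(c)q_i(c)$ under $\bar Q$,
- $\kappa(c)p_{ji}(c)$ under $\bar P_j$,
- $\kappa(c)[M_i\in c]$ under $\Pr_M$.

Define
$$h_{ji}(c)=\Big(1-\frac{p_{ji}(c)}{q_i(c)}\Big)_+ ,$$
with $h_{ji}(c)=0$ if $q_i(c)=0$. The function $h_{ji}$ is determined by $c_1,\dots,c_{i-1}$, has values in $[0,1]$, and vanishes on the blank card. Put
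$$a_{ji}=\sum_c\kappa(c)p_{ji}(c)h_{ji}(c),\qquad b_{ji}=\sum_{c\ni M_i}\kappa(c)h_{ji}(c),$$
$$D_j=\sum_i\Big(h_{ji}(c_i)-[c_i=V]\frac{a_{ji}}\varepsilon\Big),\qquad G_j=\sum_i\Big(h_{ji}(c_i)-[c_i=V]\frac{b_{ji}}\varepsilon\Big).$$
Finally, let $w_j(N)=P_j(N)/P(N)$, with $w_j(N)=0$ if $P(N)=0$, and let $W_j(N)=w_j(N)[N\notin B]$.

We first compare the $D_j$ with the $G_j$, and then estimate each side.

**2.2. Lemma.** $\displaystyle e^t\sum_jE_j(1_BD_j)\le-E\sum_jW_jG_j$.

*Proof.* Under $\bar P_j$ the cards are independent, and $N^i$ does not depend on $c_i$. So for any function $F$,
$$E_j\big(h_{ji}(c_i)F(N^i)\big)=E_j\big(a_{ji}F(N^i)\big)=E_j\big(a_{ji}[c_i=V]F(N)\big)/\varepsilon .$$
The same calculation holds under $\Pr_M$ with $b_{ji}$ in place of $a_{ji}$. Hence
$$E_j\sum_ih_{ji}(c_i)\big(F(N)-F(N^i)\big)=E_j(FD_j), \tag{2}$$
$$E\sum_ih_{ji}(c_i)\big(F(N)-F(N^i)\big)=E(FG_j). \tag{3}$$

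By the definition of $B$,
$$\big(Q(N)-e^tP(N)\big)\big(1_B(N)-1_B(N^i)\big)\ge0 .$$
Multiply this by $g_0(N)\sum_jw_j(N)h_{ji}(c_i)$ and sum over $N$ and $i$. Using $Pw_j=P_j$ and (2), we obtain
$$e^t\sum_jE_j(1_BD_j)\le E\sum_{i,j}w_j(N)h_{ji}(c_i)\big([N^i\notin B]-[N\notin B]\big). \tag{4}$$

We claim that
$$\sum_jw_j(N)h_{ji}(c_i)\le\sum_jw_j(N^i)h_{ji}(c_i). \tag{5}$$
This is clear if $P(N)=0$. Otherwise write $w'_j=w_j(N^i)$, $p_j=p_{ji}(c_i)$ and $h_j=h_{ji}(c_i)$. Since each $P_j$ is a product, $w_j(N)=w'_jp_j/\sum_kw'_kp_k$. The number $h_j$ is a non-increasing function of $p_j$, and the function is the same for all $j$. Therefore
$$\sum_{j,k}w'_jw'_k(h_j-h_k)(p_j-p_k)\le0,$$
which is equivalent to (5).

By (5), the right side of (4) is at most $E\sum_{i,j}h_{ji}(c_i)(W_j(N^i)-W_j(N))$. Now use (3) with $F=W_j$. ∎

**2.3. Lemma.** For each $j$,
$$e^tE_j(1_BD_j)\ge\frac{\lambda t}8\,e^t\bar P_j(B)-\frac3\varepsilon\,e^{-\lambda\varepsilon t/24}.$$

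*Proof.* Put $s=\varepsilon/3$ and $\tau=\lambda\varepsilon/12$. We show that
$$E_j\Big(\big(Q(N)/P_j(N)\big)^{1+\tau}e^{-sD_j}\Big)\le1 . \tag{6}$$
The variable in (6) is a product over $i$. It suffices to bound by 1 the conditional expectation of its $i$-th factor given the preceding cards. Omitting indices and the argument $c$, this expectation is
$$I=\varepsilon e^{sa/\varepsilon}+\sum_{c\ne V,\ p>0}\kappa q\,(q/p)^\tau e^{-sh}.$$

Put $\eta=\sum_c\kappa qh^2$. Since $qh=(q-p)_+$, we have $\sum_c\kappa qh=a+\eta$. By the Cauchy–Schwarz inequality it follows that $a^2\le\eta$. The cards of one pattern partition $V$, so summation over them gives
$$\sum(q-p)^2\le2\Big(\sum(q-p)_+\Big)^2=2\Big(\sum qh\Big)^2\le2\sum qh^2 .$$
Averaging over the patterns, we get $\sum_c\kappa(q-p)^2\le2\eta$. Since $p(c)>0$ implies $p(c)\ge\lambda$,
$$\sum_{p>0}\kappa q\Big(\frac qp-1\Big)=\sum_{p>0}\kappa\frac{(q-p)^2}p+\sum_{p>0}\kappa(q-p)\le\frac{2\eta}\lambda .$$

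We have $y^\tau\le1+\tau(y-1)$ for $y\ge0$, and $h=0$ when $q<p$. Hence
$$(q/p)^\tau e^{-sh}\le e^{-sh}+\tau(q/p-1)\le1-sh+\tfrac12s^2h^2+\tau(q/p-1).$$
For the blank card we use
$$e^y\le1+y+y^2\qquad(y\le1). \tag{7}$$
Adding the non-negative terms $\kappa q(1-sh+s^2h^2/2)$ for the cards with $p=0$, we find
$$I\le1-s(a+\eta)+\frac{s^2\eta}2+sa+\frac{s^2a^2}\varepsilon+\frac{2\tau\eta}\lambda\le1+s\eta\Big(-1+\frac16+\frac13+\frac12\Big)=1 .$$
This proves (6).

On $B$ we have $Q>e^tP_j$, so (6) gives $E_j(1_Be^{-sD_j})\le e^{-(1+\tau)t}$. It remains to integrate over $B$ the inequality $D_j\ge A-s^{-1}e^{s(A-D_j)}$ with $A=\lambda t/8$, noting that $sA=\tau t/2$. ∎

**2.4. Lemma.** Under (1), $\displaystyle-E\sum_jW_jG_j\le9\sqrt{t\ell/\varepsilon}$.

*Proof.* We use the following remark twice. Suppose that $Ee^{X_j}\le1$ for all $j$; the value $X_j=-\infty$ is allowed where $W_j=0$. Since $W_j\ge0$ and $\sum_jW_j\le1$, Jensen's inequality gives
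$$E\sum_jW_jX_j\le E\log\Big(1+\sum_je^{X_j}\Big)\le\log(1+m)\le\ell . \tag{8}$$
Put $H_j=\sum_ih_{ji}(c_i)^2$ and $L_j=\log(Q(N)/P_j(N))$.

(i) For $0\le h\le1$ we have $(1-h)/(1-h/2)^2\le1-h^2/4\le e^{-h^2/4}$. Hence, in the notation of the preceding proof,
$$\sqrt{p/q}\;e^{h^2/8}\le\tfrac12(1+p/q)$$
when $q>p$. When $0<q\le p$ the same inequality holds because $h=0$. The right side has conditional expectation at most 1 under $\bar Q$, given the preceding cards. Therefore $E\exp(H_j/8-L_j/2)\le1$.

Almost surely $Q(N)>0$. So outside $B$ we have $P(N)>0$ and
$$\sum_jw_jL_j=\log\frac{Q(N)}{P(N)}+\sum_jw_j\log\frac1{w_j}\le t+\log m .$$
By (8) and (1),
$$E\sum_jW_jH_j\le8\ell+4(t+\ell)\le5t . \tag{9}$$

(ii) Now put $s=\sqrt{\varepsilon\ell/(20t)}$ and $\nu=4s^2/\varepsilon$. By (1), $s\le\varepsilon/8$, and so $\nu\le s/2$. The $i$-th term of $-sG_j-\nu H_j$ is
$$Y=[c_i=V]\,sb/\varepsilon-sh(c_i)-\nu h(c_i)^2\le1 .$$
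Condition on $M$ and the preceding cards, and put $\beta=\sum_{c\ni M_i}\kappa h^2$, so that $b^2\le\beta$. The conditional mean of $Y$ is $-\nu\beta$. Its conditional second moment is at most $s^2b^2/\varepsilon+(3s/2)^2\beta\le\nu\beta$. By (7), the conditional mean of $e^Y$ is at most 1.

Thus $E\exp(-sG_j-\nu H_j)\le1$. From (8) and (9),
$$-E\sum_jW_jG_j\le\frac{\ell+5\nu t}s=2\sqrt{20\,t\ell/\varepsilon}\le9\sqrt{t\ell/\varepsilon}.\qquad∎$$

**2.5. Proof of Theorem 1.5.** The three lemmas give
$$\frac{\lambda t}8\,e^t\bar P(B)\le9\sqrt{t\ell/\varepsilon}+\frac{3m}\varepsilon\,e^{-\lambda\varepsilon t/24}.$$
By (1), the last term is at most $3/\varepsilon\le\sqrt{t\ell/\varepsilon}$. Division by $\lambda t/8$ completes the proof. ∎

## 3. THE LOWER BOUNDS

The next theorem shows that the dependence on $\alpha$, $\varepsilon$ and $m$ in 1.4 cannot be improved, even by a function which is not obtained through a veto.

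**3.1. Theorem.** There are absolute constants $\delta_0>0$ and $u_0$ with the following property. Let $d=1$, $\varepsilon\le1/2$, $u\ge u_0$ and $m\ge1$. Then there are a number $n$, a hypothesis of at most $m$ product distributions with $\lambda=1/2$, a function $f$ of level $\alpha$ under $g_0$, and a matrix $M$, such that
$$\Pr\nolimits_M(f'=1)\le\Pr\nolimits_M(f=1)-\delta_0\min\Big\{1,\frac{\sqrt\ell\,(\ell+\log u)}u\Big\}$$
for every $f'$ which has level $\alpha$ under all ignorable pollutions.

*Proof.* In this proof $\asymp$ and $O$ involve absolute constants only. We may assume $\ell\le\delta_1u^{2/3}$, where $\delta_1$ is a small absolute constant. Indeed, the largest $m$ satisfying this already gives a loss bounded below by a constant, and the same example serves for all greater $m$.

(i) *Parameters.* Let $y\ge1$ solve $ye^{y^2/2}=m\sqrt e$; then $\ell\le y^2\le2\ell$. Put $K=\lceil\log_2(1/\alpha)\rceil$. Let $k$ be the least positive integer such that
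$$(1-\varepsilon)k-K\ge y\sigma,\qquad\text{where }\sigma^2=k\varepsilon(1-\varepsilon).$$
Put $z_0=k-K$. By minimality, $y\sigma\le z_0-k\varepsilon<y\sigma+1$. Since $\sigma^2=\varepsilon(K+z_0-k\varepsilon)$, we have $\sigma\asymp u$. Put
$$r=\lfloor\tfrac12\log_2(m\sigma)\rfloor\asymp\ell+\log u .$$
If $\delta_1$ is small and $u_0$ is large, then $1\le r\le\sigma/y$ and $3y\le\sigma^{1/3}$.

(ii) *Binomial estimates.* Let $Z$ be binomial with parameters $k,\varepsilon$, and let $\pi(z)=\Pr(Z=z)$. Stirling's formula gives $\pi(z)\asymp\sigma^{-1}e^{-x^2/2}$ for $x=(z-k\varepsilon)/\sigma$ with $|x|\le\sigma^{1/3}$. For $z_0\le z\le z_0+r$ we have $y\le x\le y+2/y$, and therefore
$$\pi(z)\asymp\frac y{m\sigma}. \tag{10}$$
The ratio
$$\frac{\pi(z+1)}{\pi(z)}=1-\frac{z-k\varepsilon+1-\varepsilon}{(z+1)(1-\varepsilon)}$$
decreases in $z$, and in the range of (10) the subtracted term is $\asymp y/\sigma$. So the ratio is at least $2/3$ for $z\le z_0+r$, and a geometric series gives $\Pr(Z>z_0)=O(1/m)$. Cantelli's inequality gives also $\Pr(Z>z_0)\le1/2$. Hence $\Pr(Z\le z_0)^{m-1}\asymp1$.

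(iii) *The example.* Divide $n=mk$ objects into $m$ blocks of size $k$. Under $P_j$ the items of block $j$ are fair coins and all other items equal 1. Let $M$ consist of ones. Put $f(N)=1$ if $N$ contains no zero and each block contains at most $z_0+r$ crosses. Then
$$\bar P_j(f=1)\le\sum_{z\le z_0+r}\pi(z)2^{z-k}\le4\pi(z_0+r)\,2^{r-K}=O\big(\alpha y/\sqrt{m\sigma}\big).$$
This is at most $\alpha$ for large $u_0$, because $y^2\le2m$.

Suppose that $f'$ accepts some $N\ni M$ with more than $z_0$ crosses in block $j$. The pollution which always erases exactly the positions missing in $N$ is ignorable. Under $P_j$ it produces $N$ with probability at least $2^{-(K-1)}>\alpha$, a contradiction. So the difference of the two acceptance probabilities is at least the probability that the largest number of crosses in a block lies in $(z_0,z_0+r]$. By (ii), this is at least
$$m\Pr(z_0<Z\le z_0+r)\Pr(Z\le z_0)^{m-1}\asymp\frac{ry}\sigma\asymp\frac{\sqrt\ell\,(\ell+\log u)}u .\qquad∎$$

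**3.2. Corollary.** Fix $\lambda\le1/2$, and let $u\to\infty$ with $\varepsilon\le1/2$. The unavoidable loss, in the worst case over $n$, $f$, $M$ and hypotheses 1.2 with at most $m$ members, tends to zero if and only if $\log m=o(u^{2/3})$.

The function in 3.1 was constructed for the purpose. For $m=1$ and fixed $\varepsilon$, the order in 1.4 is attained already by the unbiased extension of the binomial test.

**3.3. Theorem.** Let $d=1$ and $0<\varepsilon<1$, and let the hypothesis $P$ be that of independent fair coins. Let $f$ apply the one-sided binomial test of level $\alpha$ to the observed items. For $\alpha\le\alpha_0(\varepsilon)$ and $n\ge n_0(\alpha,\varepsilon)$ there is a distribution $Q$ such that
$$\bar Q(f'=1)\le\bar Q(f=1)-\delta_2\frac{\log T}{\sqrt T}$$
for every $f'$ of level $\alpha$ under all ignorable pollutions. Here $\delta_2>0$ is absolute.

*Proof.* Let $z$ be the upper $\alpha$-quantile of the standard normal law. Then $z\asymp\sqrt T$ and $\alpha e^{z^2/2}\le1/z$. Put $\delta=(\log z)/(2z)$. Let $Z(N)$ be the number of ones minus the number of zeros, divided by $\sqrt{(1-\varepsilon)n}$. Under $Q$ let the items be independent, with $2M_i-1$ having mean $z/\sqrt{(1-\varepsilon)n}$.

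Let $n\to\infty$ with $\alpha$ fixed. Under $\bar Q$, the variable $Z$ is asymptotically normal with mean $z$ and variance 1, and $\bar Q(f=1)\to1/2$. Taylor's formula gives $\log(Q(N)/P(N))=zZ-z^2/2+o(1)$ in probability.

Put $A=\{f'=1,\ z<Z\le z+\delta\}$ and $\beta=\delta/\sqrt\varepsilon$. Under each $\Pr_M$, the variable $Z$ is a sum of independent terms of size $O(n^{-1/2})$ with total variance $\varepsilon$. By the Berry–Esseen theorem, $\Pr_M(A)\le\beta$ for all $M$ when $n$ is large.

We can therefore define a pollution which replaces $M$ by each $N\in A$ containing it with probability $g_0(N)/\beta$, and otherwise leaves $M$ complete. It is ignorable, since a complete matrix has only one completion. Hence $\bar P(A)\le\alpha\beta$. Also $\bar P(f'=1)\le\alpha$. Splitting at $Z=z$ and $Z=z+\delta$, we get, uniformly in $f'$,
$$\bar Q(f'=1)\le\alpha e^{z^2/2}+\alpha\beta e^{z^2/2+z\delta}+\bar Q(Z>z+\delta)+o(1)\le\frac1z+\frac\delta{\sqrt{\varepsilon z}}+\frac12-\frac\delta3+o(1).$$
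For large $z$ this is at most $1/2-\delta/4+o(1)$. ∎

## 4. THE EXPLICIT VETO

**4.1.** The distribution $R$ of 1.4 depends on $f$ and $g_0$, and the hypothesis there is finite. For GUHA quantifiers both restrictions can be removed. We use the fact that their decision functions are *symmetric*, i.e. invariant under permutations of objects.

Let the objects be independent with a common distribution $\theta$ on $V$, and put $k=|V|$. A hypothesis is now an arbitrary set $\Theta$ of such distributions. Let $\|\cdot\|$ be $\sqrt n$ times the Euclidean norm. Let $\mathcal G$ be the set of distributions on $V$ whose probabilities are multiples of $1/\lceil\sqrt n\rceil$. Define
$$R_\theta=\frac1{S_\theta}\sum_{\gamma\in\mathcal G}\frac{\gamma^n}{(1+\|\theta-\gamma\|)^k},\qquad S_\theta=\sum_{\gamma\in\mathcal G}\frac1{(1+\|\theta-\gamma\|)^k},$$
$$v_\Theta(N)=\big[\alpha R_\theta(N)\ge\theta^n(N)\text{ for all }\theta\in\Theta\big].$$
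A function $f$ testing $\Theta$ is replaced by $fv_\Theta$.

**4.2. Theorem.** (i) For every $\theta$ and every ignorable pollution, the probability that $v_\Theta(N)=1$ for some $\Theta\ni\theta$ is at most $\alpha$.

(ii) For every $d$ and $\lambda>0$ there is a constant $C$ with the following property. Let $T\ge C$ and $n\ge CT$. Let $g_0$ give probability at least $\lambda$ both to the blank pattern and to the complete pattern. Let $f$ be symmetric and of level $\alpha$ for $\Theta$ under $g_0$. If every element of $V$ has relative frequency at least $\lambda$ in $M$, then
$$\Pr\nolimits_M(f=1,\ v_\Theta=0)\le C\,\frac{(\log T)^{3/2}}{\sqrt T}.$$

*Proof.* Part (i) is 1.3 with $R=R_\theta$. In the proof of (ii) all constants depend only on $d$ and $\lambda$. The points of $\mathcal G$ lie in a space of dimension $k-1$ at mutual distances at least $1/2$, so $S_\theta\le C$.

Choose $\gamma\in\mathcal G$ which differs from the relative frequencies of $M$ by at most $n^{-1/2}$ in each coordinate. All probabilities of $\gamma$ are then at least $\lambda/2$. Let $n_c$ be the number of copies of the card $c$ in $N$. Call $N$ *typical* if
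$$|n_c-n\kappa(c)\gamma(c)|\le\sqrt{nT}\quad\text{for all }c .$$
By Chebyshev's inequality, $\Pr_M(N\text{ is not typical})\le C/T$. Since $n\ge CT$, a typical $N$ has at least $\lambda n/2$ blank cards and at least $\lambda^2n/4$ copies of each complete card. Let $A$ be the set of typical $N$ with $f(N)=1$ and $v_\Theta(N)=0$. Put $Q=\gamma^n$.

*First step: $\Pr_M(A)\le C\bar Q(A)$.* Let $U$ be the uniform distribution on the set $\mathcal M$ of rearrangements of the rows of $M$. Since $A$ is symmetric, $\Pr_M(A)=\bar U(A)$. Since $Q$ is constant on $\mathcal M$,
$$U(N)=Q(N)\,Q(\mathcal M\mid N)/Q(\mathcal M).$$
Stirling's formula gives $Q(\mathcal M)\ge C^{-1}n^{-(k-1)/2}$.

Given a typical $N$ and the completions of its non-blank cards, the row counts of the remaining objects are multinomial, with at least $\lambda n/2$ trials and cell probabilities at least $\lambda/2$. Each atom of this law is at most $Cn^{-(k-1)/2}$, and hence so is $Q(\mathcal M\mid N)$. Thus $U(N)\le CQ(N)$ on $A$.

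*Second step: reduction to a finite hypothesis.* For typical $N$ put $\Lambda(\theta)=\log\theta^n(N)=\sum_cn_c\log\theta(c)$. If $\xi$ is a difference of two distributions on $V$, then $\sum_c\kappa(c)\xi(c)=0$. So the derivative of $\Lambda$ at $\gamma$ in the direction $\xi$ equals
$$\sum_c\big(n_c-n\kappa(c)\gamma(c)\big)\frac{\xi(c)}{\gamma(c)},$$
and its absolute value is at most $C\sqrt T\|\xi\|$. The second derivative at $\theta$ is $-\sum_cn_c\xi(c)^2/\theta(c)^2$. Keeping only the complete cards, we see that it is at most $-\lambda^2\|\xi\|^2/4$. Hence
$$\Lambda(\theta)-\Lambda(\gamma)\le C\sqrt T\,\|\theta-\gamma\|-\lambda^2\|\theta-\gamma\|^2/8 . \tag{11}$$
If $N\in A$, then some $\theta\in\Theta$ satisfies
$$\theta^n(N)>\alpha R_\theta(N)\ge C^{-1}\alpha\,(1+\|\theta-\gamma\|)^{-k}\,Q(N). \tag{12}$$
By (11) and (12), this $\theta$ lies in the ball $\mathcal B=\{\|\theta-\gamma\|\le C_1\sqrt T\}$. In particular, $A$ is empty if $\Theta\cap\mathcal B$ is empty.

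Since $n\ge CT$, all probabilities of the members of $\mathcal B$ are at least $\lambda/4$. The second derivative is therefore bounded there by $C\|\xi\|^2$ in absolute value, and $\Lambda$ has Lipschitz constant at most $C_2\sqrt T$ on $\mathcal B$. Choose a net $\theta_1,\dots,\theta_m$ in $\Theta\cap\mathcal B$ of mesh $1/(C_2\sqrt T)$, with $m\le(CT)^k$. The net does not depend on $N$.

With $P=\sum_j\theta_j^n$ we have $\theta^n(N)\le eP(N)$ for $\theta\in\Theta\cap\mathcal B$. So (12) gives
$$A\subset\{f=1,\ \alpha Q<\Gamma P\},\qquad\Gamma=CT^{k/2}.$$
Now apply Lemma 1.6 with $\lambda/4$ in place of $\lambda$. Here $\ell\le C\log T$ and $\sqrt{\lambda T}\le u\le\sqrt T$, so $\bar Q(A)\le C(\log T)^{3/2}/\sqrt T$. ∎

**4.3. Note.** Take $d=2$ and $\Theta=\{\theta:\theta_{11}\theta_{00}\le\theta_{10}\theta_{01}\}$. The unbiased extension of the Fisher quantifier [6] is symmetric. It has level $\alpha$ under $g_0$, because the retained rows form a sample from $\theta$. Theorem 4.2 therefore applies to it.

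**4.4. Note.** The veto is compatible with deduction. Consider an inference rule which is sound for the original decision functions. Let its premises test $\Theta_1,\dots,\Theta_r$ and its conclusion test $\Theta$. Suppose that it is also sound for distributions, i.e. $\Theta\subset\Theta_1\cup\dots\cup\Theta_r$. Then $v_\Theta\ge\prod_iv_{\Theta_i}$, so the rule remains sound after the veto. By 4.2 (i), the probability of any false acceptance is at most $\alpha$, however many sentences are examined.

## 5. DISCUSSION

**5.1.** Ignorability cannot be omitted from Theorem 1.4, by the usual non-identifiability argument. Let the hypothesis be that of fair coins. Under $Q$ let the items be independent and equal to 1 with probability $(1+\beta)/2$, where $0<\beta\le\varepsilon<1$. Pollute fair coins by keeping a one with probability $(1-\varepsilon)(1+\beta)$ and a zero with probability $(1-\varepsilon)(1-\beta)$. The result has distribution $\bar Q$.

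So any function of level $\alpha$ under *all* pollutions, the secured extension included, has power at most $\alpha$ against $\bar Q$ for every $n$. The unbiased extension of the binomial test has power tending to 1. By 1.4, it keeps all but $O((1+\log u)/u)$ of this power when it is protected against the ignorable pollutions only.

**5.2.** The level is guaranteed under every ignorable pollution, but the power is compared under $g_0$ only. Some such restriction is necessary, since erasing everything is ignorable.

**5.3.** The results determine orders of magnitude. The constant in 1.4 is too large to give a numerical guarantee at customary levels. We do not claim that the dependence on $\lambda$, or the exponent $3/2$ in 4.2, is the best possible. The cost of computing $R$ and $v_\Theta$ has not been studied here.
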